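# Lower bounds for preconditioners in robust optimal control problems under uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioners of Nobile and Vanzan for robust optimal control under uncertainty lead to reduced systems that couple all $N$ samples, most notably through the sum of the inverses of the stiffness matrices. Approximating this sum with the mean stiffness matrix gives a condition number at most $\Theta=\widehat{\mathbb E}[\kappa_{\max}]\,\widehat{\mathbb E}[1/\kappa_{\min}]$, and the design of better preconditioners was left open. We determine how much can be gained in the worst case, for linear finite elements with $N_h$ unknowns on uniform meshes of the unit square and cube. We consider all symmetric positive definite preconditioners and measure them by their size, which counts arithmetic operations and the nonzero entries of sparse systems solved exactly. The setup is free.

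If $\Theta$ is at most a small multiple of $N_h$ and $\chi$ exceeds a constant, the worst-case size needed to reach the condition number $\chi$ is $N_h\min\{N,1+\Theta/\chi\}$, up to logarithmic factors. For the block of the operator preconditioner that contains the squared inverses, the same holds with $1/(\beta+h^2)$ in place of $\Theta$. Here $\beta\le1$ is the regularization parameter and the coefficients lie between 1 and 2. The lower bounds are unconditional. They are proved for explicit random fields that vary on the scale of the mesh, and are matched by recursive subsampling.

## 1. Introduction

In a robust optimal control problem, one deterministic control has to serve all realizations of a random partial differential equation (PDE). After a discretization with $N$ samples and $N_h$ finite element unknowns, the optimality system has order $(2N+1)N_h$, and the control couples all the samples.

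Nobile and Vanzan [11] studied preconditioners for this system when the PDE is a diffusion equation with a random coefficient $\kappa$. For small values of the regularization parameter $\beta$, their preconditioners treat the samples in parallel, apart from a few systems of order $N_h$. These systems involve the dense matrices

$$
T:=\widehat{\mathbb E}\big[A_\omega^{-1}\big],\qquad H:=\widehat{\mathbb E}\big[A_\omega^{-1}M_sA_\omega^{-1}\big]+\beta T, \tag{1.1}
$$

where $A_\omega$ are the stiffness matrices, $M_s$ is the mass matrix and $\widehat{\mathbb E}$ is the quadrature formula. In [11], both are approximated using the mean stiffness matrix, either directly or inside a Chebyshev semi-iteration, each step of which solves $N$ PDEs. For $T$, the mean approximation gives a condition number at most

$$
\Theta:=\widehat{\mathbb E}[\kappa_{\max}]\;\widehat{\mathbb E}[1/\kappa_{\min}], \tag{1.2}
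$$

and it deteriorates in the experiments as the variance grows. The authors conclude by calling for better preconditioners for the reduced system.

We briefly recall related work. Mean-based preconditioners and their refinements are classical for stochastic Galerkin systems [12, 16], and were recently analysed for control problems with box constraints in [8]. The multigrid method of [4] acts on the full optimality system and visits every sample at each iteration. Feischl and Peterseim [5] approximate the expected solution operator to accuracy $\delta$, in the $L^2$ operator norm, by a matrix with $O(\delta^{-d}|\log\delta|^{2d+1})$ nonzero entries. Their constants depend on the ellipticity bounds. The closest lower bounds known to us concern the memory needed to approximate a graph Laplacian within a factor $1+\epsilon$ [1, 3]. They do not obstruct preconditioning: the inverse of a single weighted Laplacian can be approximated within a constant factor in linear work, whatever the contrast [7]. We know of no lower bound that applies to all preconditioners for (1.1).

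In this manuscript we prove such bounds for $\mathbb P_1$ elements on uniform meshes of $(0,1)^d$, $d\in\{2,3\}$. Up to powers of $\log N_h$, and for $\chi$ larger than a constant, the worst-case size of a symmetric positive definite preconditioner with condition number $\chi$ is

$$
N_h\min\Big\{N,\;1+\frac{\Gamma}{\chi}\Big\},\qquad
\Gamma=\begin{cases}\Theta&\text{for }T,\text{ if }2\le\Theta\le cN_h,\\[2pt] 1/(\beta+h^2)&\text{for }H,\text{ if }1\le\kappa\le2\text{ and }\beta\le1.\end{cases}
$$

Size is defined in Section 2. It covers any algorithm made of linear operations and exact sparse solves, with arbitrary real coefficients and unlimited setup time. Thus, when there are many samples, improving on $\Theta$ by a factor $n$ takes the resources of about $n$ PDE solves. Moreover, the $\beta$-robust operator preconditioner of [11] has no robust block diagonal substitute of much smaller size, even for a random checkerboard of small contrast (Corollary 6.2).

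The proofs show that a good preconditioner has to remember a fixed fraction of the random bits of all the samples. This scheme of rigidity followed by counting is that of [3], and we handle real coefficients by Warren's method [17]. The new part is the rigidity of the averages (1.1). For $T$ we use two interlaced conductors, in the spirit of the high-contrast constructions of nonlocal energies in [2]. The upper bounds combine subsampling [13] with recursive preconditioning [14]. These techniques are known, and we use them to show that the lower bounds are sharp.

The results concern condition numbers in the worst case. They do not exclude better preconditioners for a particular log-normal field, or for coefficients that are smooth uniformly in $h$.

Sections 2 and 3 fix the notation and the problem. Section 4 contains the counting arguments. Sections 5 and 6 prove the lower bounds for $T$ and $H$, and Section 7 proves the upper bounds.

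## 2. Notation

We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the Loewner order. The constants $c,C>0$ may change from line to line. They depend only on $d$, and in Section 6 also on a fixed contrast parameter $\varepsilon$. We write $X\simeq Y$ if $cY\preceq X\preceq CY$.

A *preconditioner* for a symmetric positive definite (SPD) matrix $X$ is an SPD matrix $Q$, meant to approximate $X^{-1}$. We set $\operatorname{cond}(QX):=\lambda_{\max}(QX)/\lambda_{\min}(QX)$.

**Definition 2.1 (Cost and size).** The *cost* of a matrix $Q$ is the least number of operations $z\leftarrow az'+bz''$, with fixed real $a,b$, in a program that computes $r\mapsto Qr$. The *size* of $Q$ is the least number of nonzero entries of an invertible real matrix $G$, of any order, such that $Q$ is a submatrix of $G^{-1}$.

Let $Q$ be invertible of order $N_h$. Writing one equation for each input and each operation gives

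$$
N_h\le\operatorname{size}(Q)\le N_h+3\operatorname{cost}(Q). \tag{2.1}
$$

Size is invariant under multiplication by a nonzero scalar. A matrix of order $N_h$ with $s$ nonzero entries has size at most $s+2N_h$. The size of a sum or product is at most the sum of the sizes plus $CN_h$, as one sees by chaining the corresponding systems. Finally, if $Q=E^\top G^{-1}F$ with coordinate embeddings $E,F$, then $y=Q^{-1}r$ is determined by $Gx=Fy$ and $E^\top x=r$. Hence inversion adds at most $2N_h$ to the size.

A lower bound on size therefore applies to multigrid cycles, fast transforms, low-rank corrections and exact sparse solves, and to their combinations.

## 3. Problem setting

Let $D=(0,1)^d$, $d\in\{2,3\}$. The sampled control problem is

$$
\min_{u\in U}\ \tfrac12\widehat{\mathbb E}\big[\|y_\omega-y_d\|_{L^2(D)}^2\big]+\tfrac\beta2\|u\|_U^2,
\qquad -\operatorname{div}(\kappa_\omega\nabla y_\omega)=\Lambda_Uu,\quad y_\omega|_{\partial D}=0.
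$$

Here $U$ is $L^2(D)$ or $H_0^1(D)$, with Riesz map $\Lambda_U$, and $\widehat{\mathbb E}[X_\omega]=\sum_{i=1}^N\zeta_iX_i$, with positive weights of sum one. Each $\kappa_i$ has an infimum $\kappa_{\min,i}>0$ and a finite supremum $\kappa_{\max,i}$.

### 3.1. Discretization in space

Let $h=1/n$, where $n\ge16$ is a power of two. We divide $D$ into cubes of side $h$, and each cube into its $d!$ Kuhn simplices. We use $\mathbb P_1$ elements and label the nodes by integer points, so that $N_h=(n-1)^d$. The stiffness matrix for $\kappa=1$ is $K$, and $M_s\simeq h^dI$.

Let $\nabla$ map a nodal vector, extended by zero to the boundary, to its differences along the axis-parallel edges. On a Kuhn simplex, each partial derivative is the difference quotient along one such edge. The rescaled stiffness matrix $\mathsf A:=h^{2-d}A$ therefore satisfies

$$
u^\top\mathsf Au=\sum_e\kappa_e\,(\nabla u)_e^2. \tag{3.1}
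$$

Here $\kappa_e$ is the average of $\kappa$ over the $d!$ simplices containing $e$, and every cube containing $e$ supplies at least one of them. In particular, $\mathsf K:=h^{2-d}K=\nabla^\top\nabla$ has the eigenvalues $\sum_j4\sin^2(\pi hk_j/2)$, $k\in\{1,\dots,n-1\}^d$. They lie in $[ch^2,4d]$.

### 3.2. The reduced systems

The matrices inverted approximately in [11, Sections 5.2 and 6.1] are

$$
L=\beta^{-1/2}M_s\big(T+\sqrt\beta\,M_s^{-1}\big),\qquad B_1=KHK,\qquad B_3=\beta^{-1}KTK .
$$

A variance penalty of weight $\gamma$ leaves $L$ and $B_3$ unchanged, and changes $B_1$ by at most a factor $1+\gamma$. We take $\gamma=0$.

If $Q$ preconditions $B_1$ or $B_3$, then $KQK$ preconditions $H$ or $T$ with the same condition number, and its size is at most $\operatorname{size}(Q)+CN_h$. If $\kappa\le1$ and $\beta\le h^4$, then $\sqrt\beta M_s^{-1}\preceq Ch^{2-d}I\preceq CT$, so that $T+\sqrt\beta M_s^{-1}\simeq T$. It is thus enough to prove lower bounds for $T$ and $H$.

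For the mean matrix $A_0=\widehat{\mathbb E}[A_\omega]$, the operator convexity of the inverse gives

$$
\widehat{\mathbb E}[\kappa_{\max}]^{-1}K^{-1}\preceq A_0^{-1}\preceq T\preceq\widehat{\mathbb E}[1/\kappa_{\min}]\,K^{-1}. \tag{3.2}
$$

Hence $\operatorname{cond}(A_0T)\le\Theta$.

**Remark 3.1.** The fields below are constant on each cube and have finitely many realizations. After mollification with a small enough radius, every realization is smooth and obeys the same bounds, while $T$ and $H$ change by at most a factor two. The lower bounds therefore also hold for continuous coefficients, as assumed in [11].

## 4. Counting preconditioners

We first show that few points of a distorted Hamming cube can lie near a subspace of small dimension.

**Lemma 4.1 (Points near a subspace).** *Let $0<\delta\le a$, and let $w$ map $\{0,1\}^m$ into a Euclidean space. Suppose that $|w(v)|\le a\sqrt m$ for all $v$, and that*

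$$
|w(v)-w(v')|\le4\delta\sqrt m\quad\Longrightarrow\quad|v-v'|^2\le m/16 .
$$

*There is $\eta>0$, depending only on $a/\delta$, such that for every subspace $F$ with $\dim F\le\eta m$, at most $2^{m/2}$ points $v$ satisfy $\operatorname{dist}(w(v),F)\le\delta\sqrt m$.*

*Proof.* Cover the ball of radius $a\sqrt m$ in $F$ by at most $(3a/\delta)^{\dim F}$ balls of radius $\delta\sqrt m$. Assign each $v$ in question to a ball containing the projection of $w(v)$. Two points assigned to the same ball satisfy $|w(v)-w(v')|\le4\delta\sqrt m$. Each ball therefore receives at most $\sum_{j\le m/16}\binom mj\le2^{0.34m}$ points. It suffices to choose $\eta$ with $(3a/\delta)^\eta\le2^{0.16}$. ∎

For the next lemma we use Warren's theorem [17] in the following form [10, Theorem 6.2.1]. If $k\ge s\ge2$, then $k$ real polynomials of degree at most $p$ in $s$ variables have at most $(50pk/s)^s$ sign patterns in $\{-,0,+\}^k$.

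**Lemma 4.2 (From rigidity to size).** *Let $X$ be a random SPD matrix of order $N_h$ taking finitely many values. Assume that $aI\preceq X^{-1}\preceq aN_h^{C_0}I$ for fixed $a>0$ and $C_0\ge1$. Let $1\le\chi\le N_h$ and $0<b\le N_h^2$, and suppose that*

$$
\mathbb P(X\preceq2\chi X_0)\le2^{-b}\quad\text{for every value }X_0\text{ of }X. \tag{4.1}
$$

*Then the following hold, with $c$ depending on $C_0$.*

1. *For any fixed list of at most $2^{b/2}$ preconditioners, the probability that one of them satisfies $\operatorname{cond}(QX)\le\chi$ is at most $2^{-b/2}$.*
2. *With probability at least $1-2^{-b/2}$, every preconditioner with $\operatorname{cond}(QX)\le\chi$ has size at least $cb/\log N_h$.*

*Proof.* Fix $Q$. Among the values of $X$ with $\operatorname{cond}(QX)\le\chi$, let $X_0$ maximize $\lambda_{\min}(QX)$, and call the maximum $t$. Each of these values satisfies $X\preceq\chi tQ^{-1}\preceq\chi X_0$. Their total probability is at most $2^{-b}$, and a union bound gives the first claim.

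For the second claim, let $s$ be an integer with $N_h\le s\le N_h^2$. Let $\mathcal Q$ be the set of preconditioners of size at most $s$ with $aI\preceq Q\preceq aN_h^{C_0+1}I$. For each $Q\in\mathcal Q$, choose $G$ as in Definition 2.1, and permute its rows and columns so that $Q$ is the leading block of $G^{-1}$. The order of $G$ is at most $s$, so there are at most $s(s^2+1)^s$ choices for its order and support.

Fix one such choice and regard the nonzero entries of $G$ as variables. Consider the polynomials

$$
\det G\cdot\big((\operatorname{adj}G)_{jk}-t\det G\big),\qquad 1\le j,k\le N_h,\quad t\in\frac a{2N_h}\mathbb Z,\quad|t|\le2aN_h^{C_0+1}.
$$

They have degree at most $2s$, their number lies between $N_h^2$ and $N_h^C$, and their signs are those of $Q_{jk}-t$. We classify the elements of $\mathcal Q$ by order, support and sign pattern. By Warren's theorem there are at most $N_h^{Cs}$ classes.

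If $Q$ and $Q_0$ belong to the same class, their entries differ by at most $a/(2N_h)$. Hence $\|Q-Q_0\|_2\le a/2$, and $Q_0\preceq2Q$.

Now suppose that a value $X$ has a preconditioner of size at most $s$ with condition number at most $\chi$. After scaling, $X^{-1}\preceq Q\preceq\chi X^{-1}$, so $Q\in\mathcal Q$. If another value $X_0$ has such a preconditioner $Q_0$ in the same class, then

$$
X_0^{-1}\preceq Q_0\preceq2Q\preceq2\chi X^{-1},\qquad\text{that is,}\qquad X\preceq2\chi X_0 .
$$

By (4.1), each class accounts for probability at most $2^{-b}$. The total is at most $N_h^{Cs}2^{-b}$, which is at most $2^{-b/2}$ for $s=\lfloor cb/\log N_h\rfloor$ and small $c$. If this $s$ is smaller than $N_h$, the claim follows from (2.1). ∎

## 5. The sum of the inverses of the stiffness matrices

We construct a medium made of two good conductors, red and blue, separated by a poor one. Many sites lie next to both conductors, and each sample decides at random to which of them each site is attached. A sample responds strongly to a load that puts net current into the red conductor. Its response to most other loads is smaller by a factor of about $\Theta$. A preconditioner must tell these loads apart, and so it must know the attachments.

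Throughout this section, $\Theta\ge2$ is a parameter, and

$$
\rho:=\log^2\Theta\quad\text{if }d=2,\qquad\rho:=1\quad\text{if }d=3 .
$$

### 5.1. Two interlaced conductors

For a finite set $V\subset\mathbb Z^d$, let $\mathcal E_V(U)$ be the sum of $(U(x)-U(y))^2$ over the nearest-neighbour pairs in $V$. The effective resistance is

$$
\mathcal R_V(x,y):=\sup_U\frac{(U(x)-U(y))^2}{\mathcal E_V(U)} .
$$

It decreases when $V$ grows, is at most one between neighbours, and satisfies the triangle inequality [9, Chapter 2].

**Lemma 5.1 (Resistance of a box).** *In a cube of $\mathbb Z^3$, all effective resistances are at most $C$. In an $r\times q$ rectangle of $\mathbb Z^2$ with $r\le q$, they are at most $C(q/r+\log r)$.*

*Proof.* Let $V$ be a box with sides $n_1,\dots,n_d$. Its graph Laplacian has orthonormal cosine eigenvectors $\psi_k$, $0\le k_j<n_j$, with $\psi_k^2\le2^d/|V|$ and eigenvalues $\lambda_k\ge4\sum_jk_j^2/n_j^2$. Thus

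$$
\mathcal R_V(x,y)=\sum_{k\ne0}\frac{(\psi_k(x)-\psi_k(y))^2}{\lambda_k}\le\frac C{|V|}\sum_{k\neq0}\Big(\sum_j\frac{k_j^2}{n_j^2}\Big)^{-1}.
$$

For a cube of side $a$, the right-hand side is $Ca^{-1}\sum_{k\ne0}|k|^{-2}\le C$. For the rectangle, the terms with $k_1=0$ contribute at most $Cq/r$. For $k_1\ge1$, the sum over $k_2$ is at most $r^2/k_1^2+\pi rq/(2k_1)$. These terms therefore contribute at most $C(1+\log r)$. ∎

**Lemma 5.2 (Interlacing).** *There are an integer $m\in[\Theta,8\Theta]$ and a box $B\subset\mathbb Z^d$, with sides at most $Cm^{1/d}$, having the following property. The box is partitioned into a blue set $V_0$, a red set $V_1$ and $m$ sites, and there are roots $o_0\in V_0$ and $o_1\in V_1$ such that*

$$
\mathcal R_{V_j\cup\{x\}}(x,o_j)\le C\rho\qquad\text{for every site }x\text{ and }j\in\{0,1\}.
$$

*Proof.* Let $d=3$. Set $a=\lceil\Theta^{1/3}\rceil$ and $B=\{0,\dots,4a-1\}^3$. A point is red if at least two of its coordinates are divisible by 4. It is a site if it is congruent to $(0,1,2)$ modulo 4, and it is blue otherwise. There are $m=a^3$ sites.

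The red set contains the cubic grid with vertices $4k$, $k\in\{0,\dots,a-1\}^3$, each edge being subdivided into four. The blue set contains the translate of this grid by $(2,2,2)$. The site $4k+(0,1,2)$ is joined to $4k$ by three steps through red points, and to $4k+(2,2,2)$ by three steps through blue points. We choose a vertex of each grid as its root and apply Lemma 5.1.

For $d=2$ the conductors cannot cross, and we use a recursive layout similar to an H-tree. Let $J=\lceil\log_2\Theta\rceil$. We build rectangles $B_0,\dots,B_J$ of width $p_j$ and height $q_j$. Each has a red bar along its whole left side and a blue bar along its whole right side.

The rectangle $B_0$ is a row of three points: red, site, blue. To obtain $B_j$, rotate two copies of $B_{j-1}$ by a right angle and put one on top of the other. Then add a red bar on the left and a blue bar on the right, both of full height and of width $r_j=\lceil2^{j/2}/J\rceil$. Thus $B_j$ has $2^j$ sites, and

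$$
p_j=q_{j-1}+2r_j,\qquad q_j=2p_{j-1}.
$$

For $j\ge2$ this gives

$$
2^{-j/2}p_j\le2^{-(j-2)/2}p_{j-2}+2/J+2^{1-j/2}.
$$

Summing, we obtain $p_j,q_j\le C2^{j/2}$ for all $j\le J$. Moreover, $q_0=1$, $q_1=6$ and $q_j\ge2q_{j-2}$, so that $q_j\ge\lceil2^{j/2}\rceil\ge r_j$. By Lemma 5.1, all resistances within a bar are at most $C(q_j/r_j+\log r_j)\le CJ$.

After the rotation, a bar of level $j-1$ spans the full width of the stack. It is therefore adjacent to the bar of level $j$ that has its colour. We take $B=B_J$ and choose the roots in its two outer bars. Each site is joined to each root through a chain of $J+1$ adjacent bars of one colour, with total resistance at most $CJ^2\le C\rho$. ∎

### 5.2. The lower bound

**Theorem 5.3 (Lower bound for $T$).** *There is $c>0$ such that, for $2\le\Theta\le cN_h$, there exists a random field with $\kappa_{\min}=1/\Theta$ and $\kappa_{\max}=1$ having the following property. Let $N\ge1$ and $\chi\ge1$ satisfy*

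$$
N\chi\rho\le c\,\Theta, \tag{5.1}
$$

*and let $T$ be built from $N$ independent samples with equal weights.*

1. *For any fixed list of at most $2^{cNN_h}$ preconditioners, the probability that one of them satisfies $\operatorname{cond}(QT)\le\chi$ is at most $2^{-cNN_h}$.*
2. *With probability at least $1-2^{-cNN_h}$, every preconditioner with $\operatorname{cond}(QT)\le\chi$ satisfies*
$$
\operatorname{size}(Q)\ge c\,\frac{NN_h}{\log N_h}.
$$

*Proof.* **The field.** We identify $x\in\{1,\dots,n/2-1\}^d$ with the *pixel* formed by the mesh nodes $2x+\{0,1\}^d$. We denote by $\iota_x$ the unit vector of the node $2x$.

In this array of pixels we place $n_B$ translates of the box of Lemma 5.2, any two at distance at least two in the maximum norm. Since $\Theta\le cN_h$, we can do so with $n_Bm\ge cN_h$. Each site is coloured red or blue, independently and with equal probabilities. Nodes take the colour of their pixel, and all nodes outside the boxes are blue. We set $\kappa=1$ on the mesh cubes whose vertices all have the same colour, and $\kappa=1/\Theta$ on the others.

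Fix a box $B$ and a realization. Let $v\in\{0,1\}^m$ be the indicator vector of the red sites in $B$. For $f\in\mathbb R^m$, let $\hat f:=\sum_xf_x\iota_x$ be the corresponding load on the sites.

**Loads with a strong response.** Let $u$ be the indicator vector of the red nodes in $B$. It is constant on each cube where $\kappa=1$, and nonconstant on at most $Cm$ cubes. Thus $u^\top\mathsf Au\le Cm/\Theta$, and

$$
\hat f^\top\mathsf A^{-1}\hat f\ge\frac{(\hat f\cdot u)^2}{u^\top\mathsf Au}\ge\frac{c\,\Theta}m\,(f\cdot v)^2\qquad\text{for all }f\in\mathbb R^m. \tag{5.2}
$$

**Loads with a weak response.** If two neighbouring pixels $x,y$ have the same colour, the two edges joining $2x$ to $2y$ belong to cubes where $\kappa=1$. They have weights at least $1/d!$ in (3.1), and different pairs of pixels use different edges. For every nodal vector $u$ and every set $V$ of pixels of one colour, it follows that

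$$
u^\top\mathsf Au\ge\frac1{2\,d!}\,\mathcal E_V(U),\qquad U(x):=u(2x).
$$

For a site $x$, let $g_x:=\iota_x-\iota_{o_{v_x}}$ be the load that enters at $x$ and leaves at the root of its colour. Lemma 5.2 gives $g_x^\top\mathsf A^{-1}g_x\le C\rho$. The Gram matrix $\Sigma:=(g_x^\top\mathsf A^{-1}g_y)_{x,y}$ is therefore positive semidefinite, with trace at most $C\rho m$.

If $f$ is orthogonal to $v$ and to $\mathbf 1=(1,\dots,1)$, the loads at the roots cancel and $\sum_xf_xg_x=\hat f$. Hence

$$
\hat f^\top\mathsf A^{-1}\hat f=f^\top\Sigma f\qquad\text{for }f\perp v,\mathbf 1. \tag{5.3}
$$

**Rigidity.** Let $\eta$ be given by Lemma 4.1 for $w(v)=v$, $a=1$ and $\delta=1/16$. Fix a value $T_0$ of $T$, produced by samples with vectors $v_i^0$ and Gram matrices $\Sigma_i^0$ in $B$. The matrix $N^{-1}\sum_i\Sigma^0_i$ has trace at most $C\rho m$. All but at most $\eta m/2$ of its eigenvalues are therefore at most $2C\rho/\eta$.

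Let $F_B$ be spanned by the eigenvectors of the exceptional eigenvalues and by $\mathbf 1,v_1^0,\dots,v_N^0$. By (5.1),

$$
\dim F_B\le\eta m/2+N+1\le\eta m .
$$

By (5.3),

$$
h^{d-2}\,\hat f^\top T_0\hat f\le C\rho\,|f|^2\qquad\text{for }f\perp F_B .
$$

Suppose now that random samples, with vectors $v_i$ in $B$, give $T\preceq2\chi T_0$. Keeping only the $i$th term of $T$ and using (5.2), we obtain

$$
\frac{c\,\Theta}{Nm}(f\cdot v_i)^2\le C\chi\rho\,|f|^2\qquad\text{for }f\perp F_B .
$$

We take for $f$ the projection of $v_i$ onto $F_B^\perp$. If the constant in (5.1) is small enough, this yields

$$
\operatorname{dist}(v_i,F_B)^2\le C\,\frac{N\chi\rho}\Theta\,m\le\frac m{256}.
$$

By Lemma 4.1, this event has probability at most $2^{-m/2}$. It must occur for every sample and every box, and these $Nn_B$ events are independent. Consequently,

$$
\mathbb P(T\preceq2\chi T_0)\le2^{-Nn_Bm/2}\le2^{-cNN_h}.
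$$

Finally, $K^{-1}\preceq T\preceq\Theta K^{-1}$ and $N\chi\le N_h$. Lemma 4.2 thus applies with $b=cNN_h$. ∎

The first claim is a bound on memory: a representation of the preconditioner needs $cNN_h$ bits, even if the decoder knows the law of the field. This is the order of the number of bits in the samples themselves. The second claim allows arbitrary real numbers to be stored. It loses a logarithm, and is informative when $N$ is large compared with $\log N_h$. By Section 3.2, both claims also hold for $B_3$, and for the symmetric factor $T+\sqrt\beta M_s^{-1}$ of $L$ when $\beta\le h^4$.

## 6. Dependence on the regularization parameter

For $H$, a large contrast is not needed. A rough coefficient can turn an oscillating load into a smooth state, and the loads for which this happens identify the coefficient.

We consider the *random checkerboard*, in which $\kappa$ equals $1$ or $1+\varepsilon$ on each mesh cube, independently and with equal probabilities. We set

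$$
\ell_h:=\log(1/h)\quad\text{if }d=2,\qquad\ell_h:=1\quad\text{if }d=3 .
$$

**Theorem 6.1 (Lower bound for $H$).** *There is $\varepsilon_0\in(0,1]$, depending only on $d$, such that for every $\varepsilon\in(0,\varepsilon_0]$ the following holds with some $c=c(d,\varepsilon)>0$. Let $0\le\beta\le1$, $N\ge1$ and $\chi\ge1$ satisfy*

$$
N\chi\,(\beta+\ell_hh^2)\le c, \tag{6.1}
$$

*and let $H$ be built from $N$ independent samples of the random checkerboard with equal weights. Then both conclusions of Theorem 5.3 hold with $H$ in place of $T$.*

*Proof.* We have $\mathsf K\preceq\mathsf A\preceq(1+\varepsilon)\mathsf K$, and

$$
h^{d-2}H\simeq\mathsf H:=\widehat{\mathbb E}\big[h^2\mathsf A_\omega^{-2}+\beta\mathsf A_\omega^{-1}\big]. \tag{6.2}
$$

Define the nodal vectors $u_0(x):=n\prod_j\sin(\pi x_j/n)$ and $\phi:=\mathsf Ku_0$. Since $u_0$ is the lowest eigenvector of $\mathsf K$,

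$$
|\nabla u_0|^2\le CN_h,\qquad|\phi|^2\le Ch^2N_h .
$$

For a realization, set $u:=\mathsf A^{-1}\phi$ and $w:=\nabla u$. Testing the identity $\mathsf A(u-u_0)=(\mathsf K-\mathsf A)u_0$ with $u-u_0$ gives

$$
|w-\nabla u_0|\le\varepsilon|\nabla u_0|. \tag{6.3}
$$

**The vector $w$ determines most of the checkerboard on a set of sites.** We call *sites* the cubes with lower corner $x\in(2\mathbb Z)^d\cap[n/8,n/4]^d$. They have no vertex in common, and their number is $m\ge cN_h$. Let $e_x$ be the edge leaving $x$ in the first coordinate direction. Then $|(\nabla u_0)_{e_x}|\ge2c_0$, with $c_0>0$ depending only on $d$. By (6.3), if $\varepsilon_0$ is small enough,

$$
|w_{e_x}|\ge c_0\quad\text{for all but at most }m/32\text{ sites}. \tag{6.4}
$$

Fix the coefficient outside the sites, and write $\kappa=1+\varepsilon v_x$ on the site $x$. Then $\mathsf A$, $u$ and $w$ are functions of $v\in\{0,1\}^m$. Let $\mathsf K_x$ be the rescaled stiffness matrix of the single cube $x$ with coefficient one. For two points $v,v'$, the identity $\mathsf Au=\mathsf A'u'$ becomes

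$$
\varepsilon\sum_x(v_x-v_x')\,\mathsf K_xu=\mathsf A'(u'-u).
$$

By (3.1), the right-hand side has norm at most $C|w-w'|$. The vectors $\mathsf K_xu$ have disjoint supports. Moreover, $|\mathsf K_xu|\ge c|w_{e_x}|$, since $\mathsf K_x$ is the Laplacian of a fixed connected graph containing $e_x$. Using (6.4), we find

$$
\varepsilon^2\big(|v-v'|^2-m/32\big)\le C|w-w'|^2 .
$$

Together with (6.3), this shows that $w$ satisfies the hypotheses of Lemma 4.1, with $a$ and $\delta$ depending only on $d$ and $\varepsilon$. We apply that lemma conditionally on the coefficient outside the sites. There is then $\eta>0$ such that, for every fixed subspace $F$ with $\dim F\le\eta m$,

$$
\mathbb P\big(\operatorname{dist}(w,F)\le\delta\sqrt m\big)\le2^{-m/2}. \tag{6.5}
$$

**Rigidity.** Every realization satisfies $\nabla\mathsf A^{-1}\nabla^\top\preceq I$ and

$$
\operatorname{tr}(\nabla\mathsf A^{-2}\nabla^\top)=\operatorname{tr}(\mathsf A^{-1}\mathsf K\mathsf A^{-1})\le\operatorname{tr}\mathsf K^{-1}\le Ch^{-2}\sum_{k\in\{1,\dots,n-1\}^d}|k|^{-2}\le C\ell_hN_h .
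$$

Fix a value $H_0$ of $H$, with corresponding matrix $\mathsf H_0$ in (6.2). Let $F$ be spanned by the $\lfloor\eta m\rfloor$ leading eigenvectors of $\nabla\widehat{\mathbb E}[\mathsf A_\omega^{-2}]\nabla^\top$ for the samples that produce $H_0$. The trace bound gives

$$
q^\top\nabla\mathsf H_0\nabla^\top q\le C(\beta+\ell_hh^2)\,|q|^2\qquad\text{for }q\perp F .
$$

On the other hand, for random samples with vectors $w_i$, the Cauchy–Schwarz inequality gives

$$
q^\top\nabla\mathsf H\nabla^\top q\ge\frac{h^2}N\,|\mathsf A_i^{-1}\nabla^\top q|^2\ge\frac{h^2}N\,\frac{(q\cdot w_i)^2}{|\phi|^2}\ge\frac{c\,(q\cdot w_i)^2}{NN_h}.
$$

If $H\preceq2\chi H_0$, then $\mathsf H\preceq C\chi\mathsf H_0$. Taking for $q$ the projection of $w_i$ onto $F^\perp$, and using (6.1) with a small enough constant, we obtain

$$
\operatorname{dist}(w_i,F)^2\le CN\chi(\beta+\ell_hh^2)N_h\le\delta^2m\qquad\text{for every }i .
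$$

By (6.5) and independence, $\mathbb P(H\preceq2\chi H_0)\le2^{-Nm/2}\le2^{-cNN_h}$. The eigenvalues of $\mathsf H$ lie in $[ch^2,Ch^{-2}]$, and $N\chi\le N_h$. Lemma 4.2 concludes the proof. ∎

The bound carries over to the saddle point system for $U=H_0^1(D)$. In the variables of [11, Section 6.1], this system has order $3N_h$ and reads

$$
S_{\rm OP}=\begin{pmatrix}S_{11}&0&S_{13}\\0&\beta K&-S_{13}\\S_{13}&-S_{13}&0\end{pmatrix},\qquad S_{11}=K\,\widehat{\mathbb E}[A_\omega^{-1}M_sA_\omega^{-1}]\,K,\quad S_{13}=KTK .
$$

**Corollary 6.2 (Block diagonal preconditioners).** *Let $0<\beta\le1$, and take $N$ independent, equally weighted samples of the random checkerboard with $0<\varepsilon\le\varepsilon_0$. With probability at least $1-2^{-cNN_h}$, every SPD matrix $P=\operatorname{diag}(P_1,P_2,P_3)$ with $\operatorname{size}(P^{-1})\le cNN_h/\log N_h$ satisfies*

$$
\frac{\max|\lambda(P^{-1}S_{\rm OP})|}{\min|\lambda(P^{-1}S_{\rm OP})|}\ge\frac c{\sqrt{N(\beta+\ell_hh^2)}} .
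$$

*Proof.* Scale $P$ so that the moduli of the eigenvalues lie in $[1,\mu]$, where $\mu$ is the ratio on the left. Then $S_{11}\preceq\mu P_1$ and $\beta K\preceq\mu P_2$. For $z=(u,u,0)$ we have $S_{\rm OP}z=(S_{11}u,\beta Ku,0)$, and hence

$$
u^\top(P_1+P_2)u=z^\top Pz\le(S_{\rm OP}z)^\top P^{-1}S_{\rm OP}z\le\mu\,u^\top(S_{11}+\beta K)u .
$$

Since $T\preceq K^{-1}\preceq2T$, we also have $KHK\preceq S_{11}+\beta K\preceq2KHK$. Thus $Q:=K(P_1+P_2)^{-1}K$ satisfies $\operatorname{cond}(QH)\le2\mu^2$. By the rules of Section 2, $\operatorname{size}(Q)\le C\operatorname{size}(P^{-1})$.

We apply Theorem 6.1 with the value of $\chi$ that gives equality in (6.1), and obtain $2\mu^2>\chi$. If that value is smaller than one, the same inequality is trivial. ∎

The exact operator preconditioner of [11] is $\beta$-robust and has size $O(NN_h)$. Corollary 6.2 shows that, for rough coefficients, this size cannot be reduced by more than a logarithmic factor within the block diagonal class. In particular, its mean approximation, which has size $O(N_h)$, is not robust over this class of problems.

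**Remark 6.3.** For $U=L^2(D)$, the reduced Hessian is $M_s\big(\widehat{\mathbb E}[A_\omega^{-1}M_sA_\omega^{-1}]+\beta M_s^{-1}\big)M_s$. If $\beta\le h^4$ and $\kappa\le2$, the second term in the bracket is at most a constant times the first. The conclusions of Theorem 6.1 therefore hold for this Hessian whenever $N\chi\ell_hh^2\le c$.

## 7. Matching upper bounds

We use two known results. The first is the matrix Chernoff bound [15, Theorem 1.1]. If $0\preceq Z_k\preceq\mu I$ are independent random matrices of order $N_h$ with $\sum_k\mathbb E[Z_k]=I$, then $\frac12I\preceq\sum_kZ_k\preceq2I$ with probability at least $1-2N_he^{-1/(8\mu)}$.

The second is due to Lee, Peng and Spielman [7]. Every nonsingular, symmetric, diagonally dominant matrix of order $N_h$ with nonpositive off-diagonal entries is spectrally equivalent, with absolute constants, to a product $U^\top DU$. Here $D$ is diagonal and $U$ is triangular with $O(N_h)$ nonzero entries. By (3.1), this applies to our stiffness matrices. After refinement by Richardson iteration, we obtain for each $\tau\in(0,\frac12]$ symmetric matrices $Z_i$ with

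$$
(1-\tau)A_i^{-1}\preceq Z_i\preceq A_i^{-1},\qquad\operatorname{cost}(Z_i)\le CN_h\log(1/\tau). \tag{7.1}
$$

**Lemma 7.1 (Recursive subsampling).** *Let $X=\sum_ip_iX_i$, where $p$ is a probability vector. Let $R$ be SPD, with $R\preceq X$ and $0\preceq X_i\preceq\Gamma R$. Suppose that each $X_i$ has cost at most $W$, where $W\ge N_h$, and that $R$ and $R^{-1}$ have cost at most $W\log N_h$. For every $\chi\ge16$ there is a preconditioner with*

$$
\operatorname{cond}(QX)\le\chi,\qquad\operatorname{cost}(Q)\le C(1+\Gamma/\chi)\,W\log N_h .
$$

*Proof.* Set $t_j=128^{-j}\Gamma$ and $Y_j=X+t_jR$. We construct preconditioners $Q_j$ with $\operatorname{cond}(Q_jY_j)\le8$. Since $\Gamma R\preceq Y_0\preceq2\Gamma R$, we can take $Q_0=R^{-1}$.

For $j\ge1$, draw $n_j=\lceil32\cdot128^j\log(2N_h)\rceil$ independent indices $i_k$ from $p$, and set

$$
\widetilde Y_j=\frac1{n_j}\sum_kX_{i_k}+t_jR .
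$$

We have $X_i+t_jR\preceq2\cdot128^jY_j$. By the Chernoff bound, some draw satisfies $\frac12Y_j\preceq\widetilde Y_j\preceq2Y_j$, and we fix it. Since $Y_j\preceq Y_{j-1}\preceq128Y_j$,

$$
\operatorname{cond}(Q_{j-1}\widetilde Y_j)\le8\cdot128\cdot4=64^2 .
$$

Let $Q_j$ be the matrix defined by 64 Chebyshev steps for $\widetilde Y_j$, preconditioned by $Q_{j-1}$ and started from zero. It is symmetric, and the eigenvalues of $Q_j\widetilde Y_j$ differ from one by at most $2(63/65)^{64}<1/3$ [6]. Hence $Q_j$ is SPD and $\operatorname{cond}(Q_jY_j)\le8$. The costs satisfy

$$
\operatorname{cost}(Q_j)\le64\big(\operatorname{cost}(Q_{j-1})+C\,128^jW\log N_h\big),
$$

so that $\operatorname{cost}(Q_j)\le C\,128^jW\log N_h$.

We stop at the first $j$ with $t_j\le\chi/16$. Then $128^j\le C(1+\Gamma/\chi)$. Since $X\preceq Y_j\preceq(1+t_j)X$, we have $\operatorname{cond}(Q_jX)\le8(1+t_j)\le\chi$. ∎

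**Theorem 7.2 (Upper bounds).** *There is a constant $\chi_0$ such that the following hold for all $\chi\ge\chi_0$, all $N$ and all positive weights.*

1. *For any coefficients, $T$ has a preconditioner with condition number at most $\chi$ and cost at most $C(1+\Theta/\chi)N_h\log N_h$, where $\Theta$ is defined by (1.2). The same holds for $T+\sqrt\beta M_s^{-1}$, for every $\beta>0$.*
2. *If $1\le\kappa_i\le2$ and $0\le\beta\le1$, then $H$ has a preconditioner with condition number at most $\chi$ and cost at most*
$$
C\Big(1+\frac1{\chi(\beta+h^2)}\Big)N_h\log^2N_h .
$$

*Proof.* For the first claim, use (7.1) with $\tau=\frac12$, and set

$$
p_i=\frac{\zeta_i/\kappa_{\min,i}}{\widehat{\mathbb E}[1/\kappa_{\min}]},\qquad X_i=\frac{2\zeta_i}{p_i}Z_i,\qquad R=\frac{K^{-1}}{\widehat{\mathbb E}[\kappa_{\max}]} .
$$

By (3.2), $R\preceq T\preceq X\preceq2T$ and $X_i\preceq2\Theta R$. The fast sine transform applies $R$ and $R^{-1}$ at cost $CN_h\log N_h$. We conclude by Lemma 7.1, with $W=CN_h$ and $\chi/2$ in place of $\chi$. For the shifted matrix, we add $\sqrt\beta h^{-d}I$ to $R$ and to each $X_i$, and use $M_s\simeq h^dI$.

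For the second claim, use (7.1) with $\tau=c_1h$, and set $\mathsf Z_i=h^{d-2}Z_i$. If $c_1$ is small enough, then for every $f$,

$$
|\mathsf Z_if-\mathsf A_i^{-1}f|\le\tau\operatorname{cond}(\mathsf A_i)^{1/2}\,|\mathsf A_i^{-1}f|\le\tfrac12|\mathsf A_i^{-1}f| .
$$

Thus $X_i:=h^2\mathsf Z_i^2+\beta\mathsf Z_i\simeq h^2\mathsf A_i^{-2}+\beta\mathsf A_i^{-1}$. The spectrum of $\mathsf A_i$ lies in $[ch^2,C]$, so

$$
c(\beta+h^2)\mathsf K^{-1}\preceq X_i\preceq C\mathsf K^{-1}.
$$

We apply Lemma 7.1 with $p_i=\zeta_i$, $R=c(\beta+h^2)\mathsf K^{-1}$ and $W=CN_h\log N_h$, and conclude by (6.2). ∎

Let $s_T$ be the least size of a preconditioner for $T$ with condition number at most $\chi$, maximized over all families of $N$ weighted samples for which (1.2) is at most $\Theta$. Define $s_H$ in the same way for $H$, over all families with $1\le\kappa_i\le2$.

**Corollary 7.3 (The trade-off).** *Let $\chi\ge\chi_0$, $2\le\Theta\le cN_h$ and $0\le\beta\le1$. Then $s_T,s_H\ge N_h$, and*

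$$
\frac c{\log N_h}\min\Big\{N,\frac\Theta{\rho\chi}\Big\}\le\frac{s_T}{N_h}\le C\min\Big\{N,\Big(1+\frac\Theta\chi\Big)\log N_h\Big\},
$$

$$
\frac c{\log N_h}\min\Big\{N,\frac1{\chi(\beta+\ell_hh^2)}\Big\}\le\frac{s_H}{N_h}\le C\min\Big\{N,\Big(1+\frac1{\chi(\beta+h^2)}\Big)\log^2N_h\Big\}.
$$

*Proof.* By the rules of Section 2, $T^{-1}$ and $H^{-1}$ have size at most $CNN_h$. The other upper bounds follow from Theorem 7.2 and (2.1).

For the lower bounds, let $N_0$ be the largest integer not exceeding $N$ that satisfies (5.1), respectively (6.1) with $\varepsilon=\varepsilon_0$. If $N_0=0$, the claim follows from (2.1). Otherwise, Theorem 5.3 or Theorem 6.1 provides $N_0$ samples that require size $cN_0N_h/\log N_h$. We repeat one of them and split its weight to obtain $N$ samples with the same matrix. ∎

Corollary 7.3 answers the question of [11] in the worst case, and the answer has two parts.

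First, suppose $N\ge Cj\log N_h$. Then no preconditioner for $T$ of size $jN_h$ can guarantee a condition number below $c\Theta/(\rho j\log N_h)$. The number of Chebyshev steps grows like the square root of the condition number. Such a preconditioner therefore improves on the bound $\sqrt\Theta$ for the mean approximation by at most a factor $\sqrt j$, up to logarithms.

Second, suppose $N\ge\Theta\log N_h$. Then Theorem 7.2 gives a bounded condition number at cost $O(NN_h)$, which is the order of one pass through the samples.

## 8. Conclusion

On uniform meshes in two and three dimensions, we have determined up to logarithmic factors the worst-case trade-off between size and condition number for the reduced systems of [11]. For the sum of the inverses, it is governed by the product $\Theta$ of the first moments of $\kappa_{\max}$ and $1/\kappa_{\min}$, in the range $\Theta\le cN_h$. The mean approximation is then optimal, up to logarithms, among preconditioners of linear size. For the block containing the squared inverses, the same obstruction appears at bounded contrast, with $1/(\beta+h^2)$ in place of $\Theta$.

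Three questions remain open. When $N$ is much smaller than $\Gamma/\chi$, we know the optimal size but not the optimal cost. Our bounds concern condition numbers, and a Krylov method may benefit from clustering of the spectrum. Finally, it would be useful to find the corresponding trade-off for stationary log-normal fields, whose structure may allow much smaller preconditioners.

## References

1. A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, and Q. Zhang. On sketching quadratic forms. In *Innovations in Theoretical Computer Science*, 311–319, 2016.
2. M. Camar-Eddine and P. Seppecher. Closure of the set of diffusion functionals with respect to the Mosco-convergence. *Math. Models Methods Appl. Sci.*, 12:1153–1176, 2002.
3. C. Carlson, A. Kolla, N. Srivastava, and L. Trevisan. Optimal lower bounds for sketching graph cuts. arXiv:1712.10261.
4. G. Ciaramella, F. Nobile, and T. Vanzan. A multigrid solver for PDE-constrained optimization with uncertain inputs. arXiv:2302.13680.
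5. M. Feischl and D. Peterseim. Sparse compression of expected solution operators. *SIAM J. Numer. Anal.*, 58, 2020. arXiv:1807.01741.
6. G. H. Golub and C. F. Van Loan. *Matrix Computations*. Johns Hopkins University Press, 4th edition, 2013.
7. Y. T. Lee, R. Peng, and D. A. Spielman. Sparsified Cholesky solvers for SDD linear systems. arXiv:1506.08204.
8. Z. Li, A. Onwunta, and H. Wang. A preconditioned semismooth Newton method for box-constrained elliptic optimal control problems with random coefficients. arXiv:2611.00246.
9. R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
10. J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
11. F. Nobile and T. Vanzan. Preconditioners for robust optimal control problems under uncertainty. *Numer. Linear Algebra Appl.*, 30, 2023. Section numbers refer to arXiv:2110.07362.
12. C. E. Powell and H. C. Elman. Block-diagonal preconditioning for spectral stochastic finite-element systems. *IMA J. Numer. Anal.*, 29:350–375, 2009.
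13. F. Roosta-Khorasani and M. W. Mahoney. Sub-sampled Newton methods. *Math. Program.*, 174:293–326, 2019.
14. D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 35:835–885, 2014.
15. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.
16. E. Ullmann. A Kronecker product preconditioner for stochastic Galerkin finite element discretizations. *SIAM J. Sci. Comput.*, 32:923–946, 2010.
17. H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133:167–178, 1968.
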